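# Minimax Limits of Integrating Heterogeneous Auxiliary Information through ReLU Links in Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. (2026) combine individual data with external summaries through smooth links, and suggest handling ReLU-type links by enlarging the parameter. This article studies how much of their efficiency gain can be retained under such links. We consider a $p$-dimensional parameter, an internal Gaussian estimate, and $K$ independent scalar Gaussian summaries, all with known variances. For every $\delta>0$ and large $p$, we construct studies whose asymptotic variance for a linear contrast is $p^{1-\delta}$ times smaller than the internal variance at every point off the kinks, although no estimator improves the local minimax risk by a fixed percentage. The exponent is sharp: a multi-stage estimator loses at most a factor $Cp\log p$ against the largest of these asymptotic variances, for every $K$. For fixed $p\ge2$ and $K\to\infty$, we also find exact risks in the worst case over links and precisions. The minimax standardized risk for all study parameters is asymptotic to $2\lfloor p/2\rfloor\log K$, and that of the confidence density estimator is four times as large.

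**Keywords:** heterogeneous auxiliary information, confidence density, nonsmooth link, local minimax risk, sharp constant

## 1. Introduction

External studies often estimate a known function $\gamma_k=\xi_k(\theta)$ of a target parameter $\theta$, rather than $\theta$ itself. When the links $\xi_k$ are smooth, the value of this indirect evidence is well understood (Lin and Zeng, 2010; Liu et al., 2015; Hu et al., 2022). In particular, Yu et al. (2026, Theorem 2) maximize the product of an internal likelihood and external confidence densities (CD). The resulting estimator is asymptotically normal, its precision is the sum of the study informations, and it is as efficient as the individual participant data (IPD) estimator.

A link is not smooth when, for example, an effect appears only above a threshold. Yu et al. (2026, Remark 1) raise this issue for ReLU-type functions. For links $\xi_k(\theta)=(w_k^T\theta-\tau_k)_+$, there are three ways to proceed.

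**Case 1 (Augmenting the parameter):** Their remark appends the nonsmoothly linked parameter to $\theta$, which makes the link linear. For the smooth theory to apply, the appended coordinate must be left free. A study treated in this way then contributes nothing to the estimate of $\theta$.

**Case 2 (Keeping the link):** The CD estimator is still defined, and its asymptotic variance formula is valid at each fixed point off the kinks. This says nothing about its risk near the kinks.

**Case 3 (Using an arbitrary estimator):** One may hope that another method attains, uniformly in $\theta$, at least the largest variance given by that formula.

Related work falls into two categories. The first concerns nonsmooth targets. Hirano and Porter (2012) rule out regular estimators, while Lepski et al. (1999) and Cai and Low (2011) obtain lower bounds by matching moments. We use their moment-matching idea, but our target is linear and the nonsmoothness lies only in the auxiliary data. The second category concerns nonconvex models. For a linear functional on a union of $N$ convex sets, Cai and Low (2004) bound the risk with an additional factor $\log N$, which is necessary in general. Counting the linear pieces of our model gives a factor of order $p\log(eK/p)$ for $K\ge p$, and the same count bounds the risk of least squares. Logarithmic overfitting is also known for unidentifiable neural networks (Fukumizu, 2003). These results do not determine whether $\log K$ is necessary under ReLU links, or with what constant.

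This article makes two contributions, both in the Gaussian model with known variances. First, we show that the worst-case loss of efficiency for a linear contrast of $\theta$ is $p^{1+o(1)}$, uniformly in $K$. In the extremal example, discarding all auxiliary information as in Case 1 is asymptotically minimax. Second, for fixed $p\ge2$, we show that $\log K$ is unavoidable for the augmented parameter, and that the CD estimator pays it even for $\theta$. We determine the worst-case constants exactly. To our knowledge, neither the bound free of $K$ nor these constants were previously known.

Section 2 treats the target parameter, and Section 3 gives the exact constants. Section 4 discusses limitations. Proofs are in Appendix A, and the results they quote are stated in Appendix B.

## 2. Integrated analysis of the target parameter under ReLU links

We first introduce notation. We then give a lower bound for all estimators and a method that nearly attains it.

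### 2.1 Setting and notation

Let $\theta\in\mathbb R^p$ with $p\ge2$, and put $r=\lfloor p/2\rfloor$. We observe independent estimates

$$\hat\theta_0\sim N(\theta,A^{-1}),\qquad \hat\gamma_k\sim N(\xi_k(\theta),\sigma_k^2),\quad k=1,\dots,K.$$

The *design* $(A,\sigma_k,\xi_k)$ is known, and $A$ is positive definite. When the studies are Gaussian linear models with known variances, these estimates are sufficient. Our lower bounds then also cover estimators that use all individual data.

We consider three nested classes of designs.

- A design is *monotone* if $\xi_k(\theta)=\psi_k(w_k^T\theta)$ with each $\psi_k$ continuous and monotone.
- It is a *ReLU design* if $\xi_k(\theta)=(w_k^T\theta-\tau_k)_+$.
- It is *central* if, in addition, every $\tau_k=0$.

After standardization, the data are

$$Y=\mu(\theta)+Z,\qquad \mu(\theta)=\big(A^{1/2}\theta,\ \xi_1(\theta)/\sigma_1,\dots,\xi_K(\theta)/\sigma_K\big),\qquad Z\sim N(0,I_{p+K}).$$

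Thus $\mu(\theta)$ is the standardized augmented parameter. The CD estimator $\tilde\theta$ is any measurable minimizer of $\|Y-\mu(\theta)\|^2$. It coincides here with the IPD estimator.

In a ReLU design, call $\theta$ *regular* if $w_k^T\theta\ne\tau_k$ whenever $w_k\ne0$. At such a point, the covariance formula of Yu et al. (2026) is $H(\theta)^{-1}$, where

$$H(\theta)=A+\sum_{k=1}^K\sigma_k^{-2}w_kw_k^T\,\mathbf 1\{w_k^T\theta>\tau_k\}.$$

Our benchmark for a contrast $v^T\theta$ is the least favorable value of that formula. We write

$$V(v)=\max_{\theta\text{ regular}}v^TH(\theta)^{-1}v,\qquad \|h\|_*=\sup_{v\ne0}\frac{|v^Th|}{\sqrt{V(v)}}.$$

**Remark 1** *For a central design, multiplying all sample sizes by $n$ is equivalent to replacing $\theta$ by $\sqrt n\,\theta$. Each of our lower bounds uses a bounded set of parameter values. For central designs, they are therefore local asymptotic bounds: they hold, after the usual normalization, on $O(n^{-1/2})$-neighborhoods of the origin with the links held fixed. Larger samples do not remove them.*

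### 2.2 A lower bound

**Theorem 2** *Fix $\delta\in(0,1)$. For every $p\ge2$ there are a central design with $A=I_p$ and $K=5r$, and a unit vector $v$, such that $V(v)\le p^{-1+\delta}$ and*

$$\inf_{\hat t}\ \sup_\theta\ \mathbb E_\theta(\hat t-v^T\theta)^2\longrightarrow1\qquad\text{as }p\to\infty.$$

The internal estimator $v^T\hat\theta_0$ has risk exactly one. The smooth theory thus predicts a large gain at every regular point, whereas asymptotically no uniform gain is possible. For this design and contrast, the augmentation in Case 1 cannot be improved to first order.

### 2.3 Methodology

We next show that Theorem 2 is essentially the worst example. The difficulty with the CD estimator is that it can fit noise in studies whose links are positive only near the boundary of the plausible region. Algorithm 1 avoids this by comparing two candidates only on studies that are active slightly closer to the center of that region. The comparisons form a tournament, as in Birgé (2006), and the region is reduced in stages.

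For a large absolute constant $C_0$, put

$$D_s=2^sC_0\sqrt{p\log p},\qquad R_s=2\sqrt{p+1}\,(D_{s+1}+1).$$

**Algorithm 1** Multi-stage integration under ReLU links

**Input:** A radius $Q$, and $S\ge1$ such that $\mu$ maps every ball of radius $Q$ to a set of diameter at most $R_S$.

1. By adding Gaussian noise to $Y$, form independent $Y^{(s)}\sim N(\mu(\theta),2^{s+1}I)$ for $s=0,\dots,S$. This is possible because the precisions sum to less than one.
2. Round the internal estimate contained in $Y^{(0)}$ to $\mathbb Z^p$, and let $\Omega_S$ be the closed ball of radius $Q$ around it. Shift the first $p$ coordinates of $\mu$ and of the data so that these coordinates of $\mu$ are positive on $\Omega_S$. Then $\mu_k=(\ell_k^S)_+$ on $\Omega_S$ for affine functions $\ell_k^S$. Throughout, $\nu_s$ denotes the vector with coordinates $(\ell_k^s)_+$.
3. **For** $s=S,\dots,1$:
   - (a) Let $c$ and $|\cdot|_s$ be the center and norm of the John ellipsoid of $\Omega_s$. Set $\ell_k^{s-1}=\ell_k^s+R_s^{-2}\ell_k^s(c)$, and let $J(a)=\{k:\ell_k^{s-1}(a)>0\}$.
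   - (b) Take a maximal $1/(3R_s^3)$-separated subset of $\Omega_s$ in the norm $|\cdot|_s$, called the net.
   - (c) For net points $a,b$, say that $a$ *beats* $b$ if $\|\nu_{s-1}(a)-\nu_{s-1}(b)\|>D_s$ and $\mu(a)$ is at least as close as $\mu(b)$ to $Y^{(s)}$ on the coordinates $J(a)\cup J(b)$.
   - (d) Let $a_s$ be an unbeaten net point, or any net point if there is none. Let $\Omega_{s-1}$ be the convex hull of $\{a\in\Omega_s:\|\nu_{s-1}(a)-\nu_{s-1}(a_s)\|\le D_s+1\}$.

**Output:** $\hat\theta=a_1$.

**Theorem 3** *There is an absolute constant $C$ with the following property. For every $p\ge2$, every $K$ and every ReLU design, Algorithm 1 with $Q$ sufficiently large, depending on the design, satisfies*

$$\sup_\theta\mathbb E_\theta\|\hat\theta-\theta\|_*^2\le Cp\log p.$$

The bound holds for all contrasts simultaneously and does not involve $K$. For example, if $H(\theta)\succeq\lambda I$ at all regular points, the mean squared error is at most $Cp\log p/\lambda$. The smooth theory gives $p/\lambda$. Theorems 2 and 3 immediately yield the following.

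**Corollary 4** *Let $\kappa_p$ be the supremum of $\inf_{\hat t}\sup_\theta\mathbb E_\theta(\hat t-v^T\theta)^2/V(v)$ over all $K$, all ReLU designs and all $v\ne0$. Then $p^{1-o(1)}\le\kappa_p\le Cp\log p$. The same holds for central designs.*

## 3. Exact asymptotic risks with many external studies

In this section $p\ge2$ is fixed and $K\to\infty$. Suprema over designs range over all designs in the stated class with $K$ external studies.

### 3.1 The CD estimator

**Theorem 5** *The CD estimator has the following worst-case risks.*

(a) *For each of the three classes,*

$$\sup_{\rm design}\ \sup_\theta\ \mathbb E_\theta(\tilde\theta-\theta)^TA(\tilde\theta-\theta)=(2r+o(1))\log K.$$

(b) *For monotone designs, for ReLU designs, and for central designs when $p$ is odd,*

$$\sup_{\rm design}\ \sup_\theta\ \mathbb E_\theta\|\mu(\tilde\theta)-\mu(\theta)\|^2=(8r+o(1))\log K.$$

The internal estimator has risk $p$ under the loss in (a). Correctly specified auxiliary information can therefore make the CD estimator, and the IPD estimator, worse by an unbounded factor. Since $\|h\|_*^2\ge h^TAh$, Algorithm 1 has risk at most $Cp\log p$ under this loss for every ReLU design.

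### 3.2 The minimax risk for the augmented parameter

**Theorem 6** *For each of the three classes,*

$$\sup_{\rm design}\ \inf_{\hat\mu}\ \sup_\theta\ \mathbb E_\theta\|\hat\mu-\mu(\theta)\|^2=(2r+o(1))\log K.$$

Under fixed smooth links, this loss for the CD estimator converges in distribution to $\chi^2_p$. The augmentation in Case 1 has risk $p+K$. Theorem 6 shows that $p+K$ can be reduced to order $\log K$, but not to a constant. By Theorem 5(b), the worst-case risk of the CD estimator over ReLU designs is asymptotically four times the optimum.

A ReLU design can have order $K^p$ linear pieces, but the constant involves only $\lfloor p/2\rfloor$. The reason is that a statistically close parameter crosses few level sets of the links, in a suitably weighted sense. Such crossings are counted by small subsets cut off by half-spaces, whose number has exponent $\lfloor p/2\rfloor$.

## 4. Discussion and conclusions

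Smoothness of the links cannot be obtained by reparameterization without cost. Under ReLU links, the variance formula of Yu et al. (2026) can understate the minimax risk of a contrast by a factor $p^{1-o(1)}$, and never by more than $Cp\log p$. The number of studies affects the augmented parameter and the CD estimator, but not this bound.

Several limitations remain. We have treated scalar Gaussian summaries with known variances. The extremal designs use external studies that are much more precise than the internal one. The precision ratio is of order $p^{1-\delta}$ in Theorem 2 and is unrestricted in Section 3. Algorithm 1 establishes attainability and is not computationally efficient in high dimension. Finally, we have determined neither the logarithmic factors in $\kappa_p$ nor the constant in Theorem 5(b) for central designs with even $p$.

## Appendix A. Proofs

We first prove Theorems 2 and 3. We then establish a covering lemma and use it to prove Theorems 5 and 6.

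### A.1 Proof of Theorem 2

**The design.** Let $u_1,\dots,u_5$ be equally spaced unit vectors in $\mathbb R^2$, and put $\lambda=2p^{1-\delta}$. Split the first $2r$ coordinates of $\theta$ into pairs $\theta^{(1)},\dots,\theta^{(r)}$. For each pair, take five studies with links $(u_k^T\theta^{(j)})_+$ and variance $1/\lambda$. Let $v^T\theta=r^{-1/2}\sum_j\theta_1^{(j)}$.

At a regular point, two adjacent vectors $u_k$ are active in every pair. The sum of their outer products has smallest eigenvalue $1-\cos(2\pi/5)>1/2$. Hence $V(v)\le(1+\lambda/2)^{-1}\le p^{-1+\delta}$.

**Matching moments.** For $\vartheta\in\mathbb R^2$, write

$$m(\vartheta)=(\vartheta_1,\vartheta_2,(u_1^T\vartheta)_+,\dots,(u_5^T\vartheta)_+).$$

These seven functions are linearly independent, because the five kinks lie on distinct lines.

Let $q=\lceil2/\delta\rceil$. The function $\vartheta_1$ is not a linear combination of the other monomials in $m(\vartheta)$ of degree at most $q$, including the constant. Otherwise, replacing $\vartheta$ by $t\vartheta$ for $t>0$ and comparing coefficients of $t$ would contradict linear independence.

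Every linear functional on a finite-dimensional space of functions is a finite combination of evaluations. There is therefore a finitely supported signed measure $\zeta$ that integrates $\vartheta_1$ to one and all those other monomials to zero. Let $\pi_0$ be uniform on its support. For some $u_0>0$, the measure $\pi_u=\pi_0+u\zeta$ is a probability whenever $|u|\le u_0$. These objects, and the constants $C$ in this proof, depend only on $\delta$.

**The information calculation.** Put $\epsilon^2=p^{-1+\delta/2}$ and $\beta=\epsilon\sqrt\lambda$. Then

$$r\epsilon^2\to\infty,\qquad \beta\to0,\qquad \beta^{q+1}=o(\epsilon).$$

Draw $\theta^{(j)}=\epsilon\vartheta^{(j)}$ with $\vartheta^{(j)}$ independent from $\pi_u$, and set any remaining coordinate to zero. The seven observations for a pair have conditional mean

$$x(\vartheta)=\big(\epsilon\vartheta_1,\ \epsilon\vartheta_2,\ \beta(u_1^T\vartheta)_+,\dots,\beta(u_5^T\vartheta)_+\big),\qquad\|x(\vartheta)\|\le C\beta.$$

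Their marginal density is $f_u(y)=\int\phi(y-x(\vartheta))\,d\pi_u$, where $\phi$ is the standard normal density. Expand $\phi(y-x)/\phi(y)=\exp(x^Ty-\|x\|^2/2)$ in $x$ to order $q$. Only one monomial survives integration against $\zeta$, so

$$\left|\frac{\partial_uf_u(y)}{\phi(y)}-\epsilon y_1\right|\le C\beta^{q+1}e^{C\|y\|},\qquad \frac{f_u(y)}{\phi(y)}\ge e^{-C\beta\|y\|-C\beta^2}.$$

By dominated convergence, the Fisher information of $f_u$ is at most $(1+o(1))\epsilon^2$, uniformly in $u$. By B1, there is a prior for $u$ under which every estimator of $\sqrt r\,\epsilon u$ has mean squared error at least

$$\frac{r\epsilon^2}{(1+o(1))r\epsilon^2+\pi^2/u_0^2}\longrightarrow1.$$

Given $u$, the contrast $v^T\theta$ has mean $\sqrt r\,\epsilon u$ plus a known constant, and variance at most $C\epsilon^2\to0$. The triangle inequality in $L^2$ transfers the lower bound to $v^T\theta$. The internal estimator gives the matching upper bound. ∎

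### A.2 Proof of Theorem 3

Write $\|\cdot\|_J$ for the Euclidean norm on a set $J$ of coordinates. We use the midpoint inequality

$$|(x+y)_+-(x-y)_+|\ge|y|\qquad(x\ge0).\tag{A.1}$$

See Freeman and Haider (2025) for the lower Lipschitz bound of this type for ReLU layers. At a regular point $m$, inequality (A.1) and the Cauchy–Schwarz inequality give

$$\|\mu(m+h)-\mu(m-h)\|^2\ge h^TH(m)h\ge\|h\|_*^2.$$

By continuity, $\|a-b\|_*\le2\|\mu(a)-\mu(b)\|$ for all $a,b$.

**Three invariants.** We claim that, whatever the data, the following hold for all $a,b\in\Omega_s$ and all $J$:

$$\|\nu_s(a)-\nu_s(b)\|\le R_s,\tag{A.2}$$

$$\|a-b\|_*\le2\|\nu_s(a)-\nu_s(b)\|,\tag{A.3}$$

$$\|\nu_s(a)-\nu_s(b)\|_J\le\|\mu(a)-\mu(b)\|_J+\sum_{t=s+1}^S2/R_t.\tag{A.4}$$

They hold for $s=S$. Suppose they hold at $s$, and put $\epsilon=R_s^{-2}$ and $a^\circ=(a+\epsilon c)/(1+\epsilon)\in\Omega_s$. Then $\nu_{s-1}(a)=(1+\epsilon)\nu_s(a^\circ)$ and $a-b=(1+\epsilon)(a^\circ-b^\circ)$. This preserves (A.3).

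For (A.4), fix a coordinate $k$ and write $x=\ell_k^s(a)$ and $x_0=\ell_k^s(c)$. If $x_0\le0$, then $(x+\epsilon x_0)_+$ is a 1-Lipschitz function of $x_+$. If $x_0>0$, checking the two signs of $x$ gives

$$|(x+\epsilon x_0)_+-x_+-\epsilon x_0|\le\epsilon|x_+-x_0|.$$

By (A.2), passing from $\nu_s$ to $\nu_{s-1}$ therefore increases the left side of (A.4) by at most $2\epsilon R_s=2/R_s$.

For (A.2), Carathéodory's theorem expresses any $a\in\Omega_{s-1}$ as a convex combination of $p+1$ points of the set in step (d). Each coordinate of $\nu_{s-1}(a)$ lies between its smallest and largest values at these points. Hence

$$\|\nu_{s-1}(a)-\nu_{s-1}(a_s)\|^2\le(p+1)(D_s+1)^2,$$

which gives (A.2) at $s-1$. For large $C_0$, the sum in (A.4) is at most one.

**One stage.** Let $g_k$ be the gradient of $\ell_k^s$, which does not depend on $s$. For $a\in\Omega_s$ and $|h|_s\le1$, the points $a^\circ\pm\epsilon h/(1+\epsilon)$ lie in $\Omega_s$. Moreover, $\ell_k^s(a^\circ)>0$ for $k\in J(a)$. Applying (A.1) and (A.2) to these two points yields

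$$\Big\{\sum_{k\in J(a)}(g_k^Th)^2\Big\}^{1/2}\le\frac{1+\epsilon}{\epsilon}R_s\le2R_s^3.$$

Thus, on the coordinates $J(a)\cup J(b)$, both $\mu$ and $\nu_{s-1}$ are $3R_s^3$-Lipschitz on $\Omega_s$ for the norm $|\cdot|_s$. By B2 and a volume comparison, the net has at most $(7pR_s^3)^p$ points.

Condition on the earlier stages, and suppose that the true value $\theta$ lies in $\Omega_s$. Let $a$ be a net point within $1/(3R_s^3)$ of $\theta$. Since $\nu_{s-1}(a)$ and $\nu_{s-1}(\theta)$ vanish outside $J(a)\cup J(\theta)$, they are within distance one.

Consider a net point $b$ with $\|\nu_{s-1}(a)-\nu_{s-1}(b)\|>D_s$, and let $J=J(a)\cup J(b)$. The proof of (A.4) at $s-1$ applies on all of $\Omega_s$, so

$$\|\mu(a)-\mu(b)\|_J\ge D_s-1,\qquad\|\mu(a)-\mu(\theta)\|_J\le1.$$

For $b$ to beat $a$, one normal variable of variance $2^{s+1}$ must be at least $(D_s-1)/2-1\ge D_s/4$. The probability that some $b$ beats $a$ is therefore at most

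$$(7pR_s^3)^p\exp\{-2^sC_0^2\,p\log p/64\}\le R_s^{-3}.$$

The last inequality holds for an absolute $C_0$, because $\log R_s\le C(s+\log p+\log C_0)$.

Outside this event, $a$ is unbeaten and beats every such $b$. Hence $\|\nu_{s-1}(a_s)-\nu_{s-1}(\theta)\|\le D_s+1$ and $\theta\in\Omega_{s-1}$. We then call the stage successful.

**The risk.** If $\theta\in\Omega_S$ and all stages succeed, (A.3) gives $\|\hat\theta-\theta\|_*\le2(D_1+1)$. If the first failure is at stage $s$, both points lie in $\Omega_s$, and the error is at most $2R_s$.

Finally, let $e$ be the error of the rounded initial estimate. If $\|e\|>Q$, then $\|\hat\theta-\theta\|\le2\|e\|$. Since $e$ is a centered Gaussian vector plus a bounded rounding error, this event contributes at most one to the risk for large $Q$, uniformly in $\theta$. The total is at most

$$4(D_1+1)^2+4\sum_{s\ge1}R_s^{-1}+1\le Cp\log p.\qquad∎$$

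### A.3 A covering lemma

From here on, $K$ is large and constants may depend on $p$. The proof below reduces the problem to a shallow packing bound of the kind studied by Dutta et al. (2016). We derive the version needed by the sampling argument of Dudley (1978).

**Lemma 7** *Let $f$ be a map on $\mathbb R^p$ with at most $K+p$ coordinates, each a continuous monotone function of a linear form. For $\theta_0\in\mathbb R^p$ and $R>0$, let $T_R$ be the set of vectors $f(\theta)-f(\theta_0)$ of norm at most $R$.*

(a) *For $0<\eta\le1/3$, the set $T_R$ has an $\eta R$-net whose cardinality has logarithm at most $r\log K+C\log\log K+C\log(1/\eta)$.*

(b) *We have $\mathbb E\sup_{\Delta\in T_R}Z^T\Delta\le R\,\omega_K$, where $\omega_K^2=(2r+o(1))\log K$ depends only on $p$ and $K$.*

*Proof.* (a) Pad with zeros so that there are $n=K+p$ coordinates. Translate and rescale so that $\theta_0=0$, $f(0)=0$ and $\eta R=3$. Let $f(\theta_1),\dots,f(\theta_M)\in T_R$ have pairwise distances greater than 3. It suffices to bound $M$.

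For every coordinate $k$, sign, and $1\le j\le\lceil nR^2\rceil$, consider the set

$$\{\theta:\pm f_k(\theta)>\sqrt{j/n}\}.$$

By monotonicity and continuity, it equals $\{\theta:u^T\theta>1\}$ for some $u\in\mathbb R^p$, with $u=0$ if it is empty. This produces at most $4n^2R^2$ labeled points $u$. Let $U_i$ consist of those with $u^T\theta_i>1$.

Coordinate $k$ contributes between $nf_k(\theta_i)^2-1$ and $nf_k(\theta_i)^2$ points to $U_i$. Since $(x-y)^2\le2\big|x|x|-y|y|\big|$, we obtain

$$|U_i|\le nR^2,\qquad |U_i\triangle U_{i'}|\ge\tfrac n2\|f(\theta_i)-f(\theta_{i'})\|^2-2n>n\quad(i\ne i').$$

Retain each labeled point independently with probability $\min\{1,2\log(2M)/n\}$. By a union bound, two of the sets $U_i$ have the same retained part with probability at most $1/8$. By Markov's inequality, each of the following has probability at most $1/4$:

- more than $32nR^2\log(2M)$ points are retained;
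- more than half of the sets $U_i$ retain more than $16R^2\log(2M)$ points.

Some sample avoids all three events. Applying B3 to it gives

$$M\le Cn^rR^{2p}\log^p(2M).$$

This first implies $\log M\le C(\log K+\log R)$. Substituting that bound on the right proves (a).

(b) Chain along the nets from (a) with $\eta_j=2^{-j}/\log K$, $j\ge0$. The first net contributes at most $R\{2r\log K+C\log\log K\}^{1/2}$. The increments contribute at most $CR\sum_j\eta_j(\log K+j)^{1/2}\le CR/\sqrt{\log K}$. ∎

### A.4 Proof of Theorem 5

Let $\theta^*$ be the true value and put $\Delta(\theta)=\mu(\theta)-\mu(\theta^*)$. The CD estimator maximizes the gain

$$G(\theta)=2Z^T\Delta(\theta)-\|\Delta(\theta)\|^2.$$

**Upper bounds.** With $T_j$ as in Lemma 7 for $f=\mu$ and $\theta_0=\theta^*$, define

$$W=\sup_{j\in\mathbb N}\Big(j^{-1}\sup_{\Delta\in T_j}Z^T\Delta-\omega_K-2\sqrt{\log j}\Big)_+.$$

Gaussian concentration gives $P(W>x)\le\sum_jj^{-2}e^{-x^2/2}\le2e^{-x^2/2}$. For fixed $\epsilon\in(0,1/2)$ and all $\theta$, it follows that

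$$Z^T\Delta\le(\|\Delta\|+1)(\omega_K+W+\epsilon\|\Delta\|+C_\epsilon).\tag{A.5}$$

Since $G(\tilde\theta)\ge0$, we get $(1-2\epsilon)\|\Delta(\tilde\theta)\|\le1+2(\omega_K+W+C_\epsilon)$. Squaring, taking expectations, and letting $K\to\infty$ and then $\epsilon\to0$ proves the upper bound in (b).

For (a), separate the internal and external coordinates. The inequality $G(\tilde\theta)\ge0$ gives

$$\|\Delta_{\rm int}(\tilde\theta)-Z_{\rm int}\|^2\le\|Z_{\rm int}\|^2+\sup_\theta\{2Z_{\rm ext}^T\Delta_{\rm ext}-\|\Delta_{\rm ext}\|^2\}.$$

Apply the argument for (A.5) to the external coordinates alone, and maximize over $\|\Delta_{\rm ext}\|$. The supremum has expectation at most $(1+o(1))\omega_K^2/(1-2\epsilon)$. As $\mathbb E\|Z_{\rm int}\|^2=p$, the upper bound in (a) follows.

For the lower bounds, we construct planar designs with at most $K'=\lfloor K/r\rfloor$ studies of unit variance. We place one copy on each of $r$ disjoint pairs of coordinates, with block-diagonal $A$, and give any unused studies the zero link. The CD objective separates over the pairs, so their risks add.

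**Lower bound in (a).** In the plane, take $A=I_2$ and the links $(\ell_j)_+$, where

$$\ell_j(x,y)=t^{-j-1}\{x-(j-1)ty\},\qquad 1\le j\le K'.$$

At $b_i=t^i(it,1)$ we have $\ell_j(b_i)=t^{i-j}(i-j+1)$. Therefore, for every $a>0$,

$$\mu(ab_i)\longrightarrow(0,0,ae_i)\qquad\text{as }t\downarrow0,\tag{A.6}$$

where $e_i$ is the $i$th coordinate vector of $\mathbb R^{K'}$.

Fix $\eta\in(0,1)$, and put $z=\sqrt{2\log K'}$, $\rho=(1-\eta)z$ and $\theta^*=(-\rho,0)$. Choose $t$ so small that $K't\rho<1$ and the error in (A.6) at $a=z$ is at most $1/K$.

Within distance $\rho-1$ of $\theta^*$, all links vanish, so $G\le\|Z_{\rm int}\|^2=O_P(1)$. If $i$ indexes the largest external noise variable, then $G(zb_i)=z^2-\rho^2+o_P(z^2)$, which diverges. Thus $\|\tilde\theta-\theta^*\|\ge\rho-1$ with probability tending to one. Summing over the pairs and letting $\eta\to0$ proves (a).

**Lower bound in (b).** We realize a tree by planar ReLU links. Fix an integer $m\ge5$, and put

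$$h=m^2,\qquad b=\lfloor(K'/2)^{1/h}\rfloor,\qquad z=\sqrt{2\log b},\qquad a=(2-1/m)z.$$

Index the studies by words $v\in\{1,\dots,b\}^j$ of length $|v|=j$, for $1\le j\le h$. There are at most $2b^h\le K'$ of them. For small $t>0$, set $s_j=t^{4^j}$ and

$$c_v=\sum_{i\le|v|}2v_is_i,\qquad q_v(x,y)=y-2c_vx+c_v^2,\qquad \xi_v=a\,(1-q_v/s_{|v|}^2)_+.$$

Take $A=ha^2I_2$ and $\theta^*=(0,s_1^2)$, at which all links vanish. If $w$ extends a word $v$ of length $i$, then $0\le c_w-c_v\le4bs_i^4$. Two properties follow as $t\downarrow0$ with $K$ fixed.

(i) *If $|w|=h$, then $\Delta(c_w,c_w^2)$ tends to $a$ times the indicator of the prefixes of $w$.* Indeed, $q_v(c_w,c_w^2)=(c_v-c_w)^2$, which is $o(s_{|v|}^2)$ when $v$ is a prefix. If $v$ first differs from $w$ at position $i$, then $|c_v-c_w|\ge2s_i-4bs_i^4\ge s_{|v|}$, so $\xi_v=0$. The internal coordinates of $\Delta$ tend to zero.

(ii) *If $|x|\le1$ and $\xi_w(x,y)>0$, then $\xi_v(x,y)\ge a(1-17bs_1^2)$ for every proper prefix $v$ of $w$.* Indeed, with $i=|v|$,

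$$q_v=q_w+(c_w-c_v)(2x-c_v-c_w)\le s_i^8+16bs_i^4\le17bs_i^4.$$

Choose $t$ so small that the error in (i) and $17bs_1^2$ are at most $1/K$. Build $w$ by choosing, at each level, the child with the largest noise variable. Each of these $h$ maxima is $z+o_P(z)$. By (i),

$$\max_\theta G(\theta)\ge h(2az-a^2)+o_P(z^2)=m\,az+o_P(z^2).\tag{A.7}$$

Now let $0\le j\le h-4m$, and consider the shell

$$(j-\tfrac12)a^2\le\|\Delta\|^2<(j+\tfrac12)a^2.$$

On this shell, the internal coordinates force $|x|\le1$. By (ii), no word of length $j+2$ or more is active, since it would have at least $j+1$ prefixes of value at least $a(1-1/K)$. Hence $\Delta$ involves a fixed set of at most $2b^{j+1}$ studies.

Lemma 7(b) in dimension two and Gaussian concentration give $Z^T\Delta\le(j+1)az+o_P(z^2)$, uniformly on the shell. Consequently,

$$G\le2(j+1)az-(j-\tfrac12)a^2+o_P(z^2)\le(j/m+3)az+o_P(z^2).$$

Since $j/m+3\le m-1$, comparison with (A.7) excludes these finitely many shells. With probability tending to one, every maximizer therefore satisfies

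$$\|\Delta\|^2\ge(h-4m)a^2=(1-4/m)(2-1/m)^2(2+o(1))\log K.$$

Summing over the pairs and letting $m\to\infty$ proves (b) for ReLU designs, and hence for monotone designs.

If $p$ is odd, replace each threshold $\tau_k$ by $\tau_k\theta_p$ to obtain a central design. Set $\theta_p^*=1$ and let $A_{pp}\to\infty$. For fixed noise, the CD estimates remain bounded and their last coordinate tends to one. Comparison with points whose last coordinate is $1+Z_p/\sqrt{A_{pp}}$ shows that every limit point minimizes the previous objective. The preceding bound holds for every such minimizer, so Fatou's lemma transfers it to central designs. ∎

### A.5 Proof of Theorem 6

**Lower bound.** Use the central design in (A.6), with $a=(1-\eta)\sqrt{2\log K'}$. Independently in each pair, draw the parameter uniformly from $\{ab_i:i\le K'\}$. Bayes risk is continuous in the finitely many mean vectors. As $t\downarrow0$, the problem in each pair therefore becomes estimation of a single spike $ae_i$, as in Donoho et al. (1992).

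Its Bayes risk is $a^2(1-\mathbb E P_i)$, where $P_i$ is the posterior probability of the true index. Moreover,

$$P_i\le\exp\Big\{a\big(a+Z_i-\max_{j\ne i}Z_j\big)\Big\}\longrightarrow0$$

in probability. Summing over the pairs gives $(1-\eta)^2(2r+o(1))\log K$, and we let $\eta\to0$.

**Upper bound.** Fix a monotone design. By B5, it suffices to bound the Bayes risk of every finitely supported prior.

We first bound mutual information. Suppose a random $\mu$ has finite support in the range of the design, and total variance $B=\mathbb E\|\mu-\mathbb E\mu\|^2$. Choose a support point $\mu_0$ with $\mathbb E\|\mu-\mu_0\|^2\le2B$. Let $j=\max\{1,\lceil\|\mu-\mu_0\|\rceil\}$, and quantize $\mu-\mu_0$ to a $1/3$-net of $T_j$ from Lemma 7(a).

The entropy of $j$ is at most $\mathbb E\log\{j(j+1)\}$. Given $j$ and the net point, $\mu$ lies in a ball of radius $1/3$, so a Gaussian observation of precision at most one carries at most one further nat. Jensen's inequality now gives, for $0<t\le1$,

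$$\mathrm I(\mu;\sqrt t\,\mu+Z)\le r\log K+C\log\log K+C\log(2+B).\tag{A.8}$$

Let $Y_t=t\mu+W_t$, where $W_t$ is a standard Brownian motion, and let $B(t)$ be the Bayes risk given $Y_t$. Conditionally on $Y_\epsilon$, the increment $Y_1-Y_\epsilon$ is a Gaussian observation of precision $1-\epsilon$. Apply (A.8) to the posterior given $Y_\epsilon$, and use B4 and Jensen's inequality. This yields

$$\frac{1-\epsilon}2B(1)\le\mathrm I(\mu;Y_1\mid Y_\epsilon)\le r\log K+C\log\log K+C\log\{2+B(\epsilon)\}.$$

The upper bound in Theorem 5(b), applied to the design $\sqrt\epsilon\,\mu$, gives $B(\epsilon)\le C\epsilon^{-1}\log K$. Taking $\epsilon=1/\log K$, we conclude that $B(1)\le2r\log K+C\log\log K$. ∎

## Appendix B. Quoted results

Besides Gaussian concentration and the usual maximal inequality for Gaussian variables, the proofs use the following results.

**B1** (van Trees; Gill and Levit, 1995). In a regular scalar model on $[-u_0,u_0]$ with total Fisher information at most $F$, every estimator of $u$ has Bayes mean squared error at least $(F+\pi^2/u_0^2)^{-1}$ under the prior density $u_0^{-1}\cos^2\{\pi u/(2u_0)\}$.

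**B2** (John, 1948). The maximal-volume ellipsoid $c+E$ in a convex body $\Omega\subset\mathbb R^p$ satisfies $c+E\subset\Omega\subset c+pE$.

**B3** (Clarkson and Shor, 1989). Among $N$ labeled points in $\mathbb R^p$, at most $C_p(N+1)^{\lfloor p/2\rfloor}(k+1)^{\lceil p/2\rceil}$ subsets of size at most $k$ are cut off by open half-spaces. General position is not needed, because each such subset remains separable after a sufficiently small perturbation.

**B4** (Guo et al., 2005). For $Y_t=t\mu+W_t$ with square-integrable $\mu$, the Bayes risk $B(t)$ under squared error is nonincreasing, and $\mathrm I(\mu;Y_1\mid Y_\epsilon)=\frac12\int_\epsilon^1B(t)\,dt$.

**B5** (Minimax theorem; Johnstone, 2019, Chapter 4). For a Gaussian mean restricted to a subset of Euclidean space, the minimax squared-error risk equals the supremum of the Bayes risks of finitely supported priors on that subset.
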